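# How Negative Can a Nearest-Neighbour Graph Correlation Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph-based tests of independence compare the neighbour graphs of two paired samples, in the expectation that dependence makes the graphs overlap more. We determine how far dependence can make them overlap less. The dimensions $p,q$ and the two marginal densities are fixed, while the joint law is arbitrary and may depend on the sample size $n$. For monotone rank weights, with the number of neighbours $k$ fixed or with $k\to\infty$ and $k=o(n)$, the smallest ratio of the expected overlap to its null value converges to a constant that does not depend on the marginals. This constant equals one exactly when two explicit kernels are positive definite, which for fixed $k$ never happens if either dimension exceeds two. For unweighted graphs with growing $k$ and $q=1$, it equals $2^{-(p+1)}/\delta_p$, where $\delta_p$ is the optimal sphere packing density. The packing constant also determines the lower endpoint of the permutation distribution when $k$ is of order $n^{1/2}$. For growing $k$, the one-sided unweighted test has worst-case power tending to zero. We construct weights, in every dimension, whose one-sided test is consistent and is unbiased uniformly over all joint laws, in the iterated limit $n\to\infty$ followed by $k\to\infty$.

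## 1. Introduction

Many tests of independence for paired observations $\{(X_i,Y_i)\}_{i=1}^n$ use the generalized correlation of Daniels (1944),
$$
\Gamma=\sum_{i\ne j}A_{ij}B_{ij},
$$
where $A$ is computed from the $X$ sample and $B$ from the $Y$ sample. The coefficients of Pearson, Spearman and Kendall can fall below their null values as easily as they can exceed them. The population distance covariance (Székely et al., 2007) and its kernel counterpart (Gretton et al., 2007) can never fall below theirs.

The position of graph correlations is less clear. Friedman & Rafsky (1983) count the edges common to two similarity graphs and reject when the count is large. Liu, Zhou & Chen (2024) weight the edges by the graph-induced ranks of Zhou & Chen (2023), add dissimilarity graphs, and combine four correlations in a two-sided statistic. Part of their motivation is that observations close in $X$ might be far apart in $Y$. This raises a question about the similarity graphs themselves. Can dependence make neighbours in $X$ less likely to be neighbours in $Y$ than they are by chance, and if so, by how much?

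Existing power theory does not settle this. The consistency theorems of Liu et al. (2024) assume that a graph covariance is large in absolute value and leave its sign open. Local power analyses of related statistics, such as Lin & Han (2023) and Shi et al. (2024), follow specified families of alternatives. For the two-sample problem, Bhattacharya (2020) found local parametric alternatives, in dimension at least nine, against which a nearest-neighbour test has limiting power zero. We know of no result that minimizes a graph correlation over all joint laws.

A simple example shows that the overlap can decrease. Let $(X,Y)$ have density
$$
1+\cos\{2\pi(\omega x+y)\},\qquad (x,y)\in[0,1]^2,\qquad \omega=\lfloor 3n/(2k)\rfloor ,
$$
where $k\to\infty$ and $k=o(n)$. Both marginals are uniform. By Lemmas 1 and 2 below, the expected number of common edges of the two $k$-nearest neighbour graphs is asymptotically $1-1/(3\pi)\approx0.89$ times its null value. Other laws reduce it much further. Table 1 gives the exact minimum.

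*Table 1. Limit of the smallest ratio of expected overlap to null overlap, for unweighted graphs with $X\in\mathbb R^p$, $Y\in\mathbb R$, $k\to\infty$ and $k=o(n)$.*

| $p$ | 1 | 2 | 3 | 8 | 24 |
|---|---|---|---|---|---|
| Exact | $1/4$ | $\sqrt3/(4\pi)$ | $3\sqrt2/(16\pi)$ | $3/(4\pi^4)$ | $12!/(2^{25}\pi^{12})$ |
| Approximate | 0.25 | 0.138 | 0.084 | 0.0077 | $1.5\times10^{-5}$ |

All our results concern fixed dimensions and fixed marginals with densities. First, we identify the smallest expected correlation over all joint laws, including singular ones, and characterize the weights for which independence is asymptotically the minimizer. Second, for unweighted graphs with growing $k$, we express the minimum as a packing density. We also find the smallest overlap over all re-pairings of the data when $k\asymp n^{1/2}$, the order used by Liu et al. (2024). Third, we obtain the exact worst-case limiting power of the unweighted one-sided test. Finally, we give weights that remove the bias as $n\to\infty$ and then $k\to\infty$.

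The limiting variational problem is known in statistical mechanics as the high-density ground state problem for a bounded pair potential. The role of the Fourier transform in that problem is due to earlier work (Lewis et al., 1984; Likos et al., 2001; Sütő, 2011). Its evaluation for an indicator kernel is the argument of Turán (1941) and Motzkin & Straus (1965). What is new here is the reduction of the statistical problem to this one, uniformly over joint laws, and the consequences for tests and weights.

Section 2 defines the statistics, Section 3 states the results, and Section 4 discusses their scope. All proofs are in the Supplement.

## 2. Nearest-neighbour graph correlations

Let $F$ and $G$ be distributions on $\mathbb R^p$ and $\mathbb R^q$ with Lebesgue densities $f$ and $g$. No smoothness or moment condition is imposed. Let $\Pi$ be the set of all joint laws with these marginals, and let $P_0=F\otimes G$. The observations $Z_i=(X_i,Y_i)$ are independent with law $P\in\Pi$. We rescale the Euclidean norm $|\cdot|$ so that a ball of radius $r$ has volume $r^p$ in $\mathbb R^p$ and $r^q$ in $\mathbb R^q$. This does not change the graphs.

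Let $N^X_{ij}$ be the number of $l\notin\{i,j\}$ with $|X_l-X_i|<|X_j-X_i|$. For a weight function $\psi_X$, put
$$
S^X_{ij}=\psi_X(N^X_{ij}/k,\;N^X_{ji}/k),
$$
and define $S^Y_{ij}$ from $\psi_Y$ in the same way. We study
$$
T=\sum_{i<j}S^X_{ij}S^Y_{ij}.
$$

***Example 1** (Unweighted graph).* With $\psi(s,t)=\mathbb I\{\min(s,t)<1\}$, $T$ counts the common edges of the two undirected $k$-nearest neighbour graphs, as in Friedman & Rafsky (1983).

***Example 2** (Graph-induced ranks).* Take $\psi(s,t)=\{w(s)+w(t)\}/2$ with $w(s)=(1-s)_+$. Then $2k^2T$ is the similarity–similarity component $T_4$ of Liu et al. (2024), with the symmetrized nearest-neighbour ranks of their Example 4.

***Example 3** (Mutual nearest neighbours).* Take $k=1$ and $\psi(s,t)=\mathbb I\{\max(s,t)<1\}$.

***Example 4** (Stable weights).* For a sample in $\mathbb R^p$, let $V$ be the positive stable variable with $Ee^{-tV}=\exp(-t^{1/p})$, so that $V=1$ when $p=1$. For fixed $k\ge2$, we propose $\psi(s,t)=\{w(s)+w(t)\}/2$ with
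$$
w(s)=E\{(1-V/k)^{ks}\,\mathbb I(V<k)\}.
$$
For large $k$ this is close to $\exp(-s^{1/p})$. For the $Y$ sample, replace $p$ by $q$.

All four examples satisfy Condition 1. We combine it with either Condition 2 or Condition 3.

**Condition 1.** Each weight function $\psi:[0,\infty)^2\to[0,1]$ is symmetric, nonincreasing in each argument, and does not depend on $n$. Its diagonal $w(s)=\psi(s,s)$ satisfies $w(0)>0$ and $w(s)=O(s^{-4})$ as $s\to\infty$.

**Condition 2.** The integer $k$ is fixed.

**Condition 3.** We have $k\to\infty$ and $k/n\to0$, and each diagonal $w$ is continuous at zero.

## 3. Theoretical properties

### 3.1. Moment properties

We associate a kernel $K$ on $\mathbb R^p$ with $\psi_X$. Under Condition 2, let
$$
K(u)=E\,\psi_X(M_0/k,\,M_u/k),
$$
where $M_0$ and $M_u$ count the points of one Poisson process of intensity $k$ in the balls of radius $|u|$ centred at $0$ and $u$. Under Condition 3, let $K(u)=w_X(|u|^p)$. In both cases $K$ is radial, nonincreasing in $|u|$, continuous at zero, and bounded by a multiple of $(1+|u|^p)^{-4}$. Define $L$ on $\mathbb R^q$ from $\psi_Y$ in the same way, and put $W(u,v)=K(u)L(v)$ and $d=p+q$.

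Call $h:\mathbb R^d\to[0,\infty)$ *admissible* if it is continuous, has some period $R$ in every coordinate, and has mean one over a period. Define
$$
\mathcal E(W;h)=R^{-d}\int_{[0,R]^d}\int_{\mathbb R^d}W(s)h(z)h(z+s)\,ds\,dz,
$$
and
$$
\mathcal E(W)=\inf_h\mathcal E(W;h),\qquad c=\frac{\mathcal E(W)}{\int W},\qquad \lambda=\frac{k^2}{2}\int W .
$$

**Theorem 1.** *Under Condition 1 and either Condition 2 or Condition 3, $E_{P_0}T/\lambda\to1$ and*
$$
\lim_{n\to\infty}\ \inf_{P\in\Pi}\frac{E_PT}{E_{P_0}T}=c\in(0,1].
$$
*In particular, the limit does not depend on $F$ or $G$.*

**Theorem 2.** *Under the conditions of Theorem 1, $c=1$ if and only if the Fourier transforms $\hat K$ and $\hat L$ are both nonnegative.*

**Corollary 1.** *(a) Under Conditions 1 and 2, $c<1$ whenever $\max(p,q)\ge3$.*

*(b) When both samples use the weights of one of Examples 1–3, the cases with $c=1$ are exactly those in Table 2.*

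*Table 2. Cases in which independence asymptotically minimizes the expected correlation.*

| Weights | Fixed $k$ | Growing $k$ |
|---|---|---|
| Unweighted | $p=q=k=1$ | None |
| Graph-induced ranks | $p=q=1$; or $k=1$ and $p,q\le2$ | $p=q=1$ |
| Mutual nearest neighbours | $p,q\le2$ | Not applicable |

Thus graph-induced ranks have an advantage over unweighted edges for univariate data, where they exclude a negative limiting effect for every $k$. For $k\ge2$ this advantage is lost in the plane.

### 3.2. Packing properties

Let $\delta_{p,q}$ be the largest density of a packing of $\mathbb R^{p+q}$ by translates of the product of a ball in $\mathbb R^p$ and a ball in $\mathbb R^q$. Let $\delta_p$ be the sphere packing density of $\mathbb R^p$.

**Theorem 3.** *For Example 1 under Condition 3,*
$$
c=\frac{1}{2^{p+q}\,\delta_{p,q}} .
$$
*If $q=1$, then $c=2^{-(p+1)}/\delta_p$.*

**Remark 1.** Table 1 uses $\delta_1=1$, $\delta_2=\pi/\sqrt{12}$, $\delta_3=\pi/\sqrt{18}$ (Hales, 2005), $\delta_8=\pi^4/384$ (Viazovska, 2017) and $\delta_{24}=\pi^{12}/12!$ (Cohn et al., 2017). Klartag (2025) proved that $\delta_p$ is at least a constant multiple of $p^22^{-p}$. Since $\delta_p\delta_q\le\delta_{p,q}\le1$, we get
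$$
2^{-(p+q)}\le c\le C(pq)^{-2}.
$$
For graph-induced ranks under Condition 3, $c$ is at most four times the unweighted value, because each kernel lies below the indicator of the unit ball and has integral $1/2$. For both weights, therefore, $c\to0$ as either dimension increases.

The next result concerns the permutation distribution. Let $T(\pi)$ be the statistic computed from $\{(X_i,Y_{\pi(i)})\}_{i=1}^n$.

**Theorem 4.** *Consider Example 1 with $k^2/n\to\gamma\in(0,\infty)$. Let $c$ be as in Theorem 3 and put $r=\lfloor c\gamma\rfloor$. Under any sequence of laws in $\Pi$,*
$$
\frac1n\min_\pi T(\pi)\ \longrightarrow\ r-\frac{r(r+1)}{2c\gamma}\qquad\text{in probability}.
$$
*Hence the samples can be re-paired with $o_P(n)$ common edges if and only if $\gamma\le2^{p+q}\delta_{p,q}$.*

The null mean in this regime is asymptotic to $\gamma n/2$. For univariate samples the threshold is $k\sim2n^{1/2}$. For general graphs, Sauer & Spencer (1978) showed that an edge-disjoint placement exists when twice the product of the maximum degrees is below $n$. Theorem 4 gives the sharp constant for neighbour graphs when $o(n)$ common edges are allowed.

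### 3.3. Worst-case power

A lower bound on a mean does not by itself bound the power, because the mean could be carried by rare events. The next theorem bounds the whole distribution.

**Theorem 5** (Fixed $k$). *Suppose that Conditions 1 and 2 hold and the weights take only the values zero and one. For every integer $t\ge1$,*
$$
P_0(T\ge t)\to\Pr\{\mathrm{Poisson}(\lambda)\ge t\},\qquad
\inf_{P\in\Pi}P(T\ge t)\to\Pr\{\mathrm{Poisson}(c\lambda)\ge t\}.
$$

The worst-case limiting power of the unweighted test is therefore below its limiting size unless $p=q=k=1$. For mutual nearest neighbours, the two are equal exactly when $p,q\le2$.

**Theorem 6** (Growing $k$). *Suppose that Condition 3 holds. Consider Example 1, or Example 2 with $\max(p,q)\ge2$. There are laws $P_n\in\Pi$, with uniformly bounded densities relative to $P_0$, under which the upper-tail permutation $p$-value of $T$ tends to one in probability. Under these laws, $T$ standardized by its permutation mean and variance tends to $-\infty$ in probability.*

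The null standard deviation is of order $k$ for large fixed $k$, and the null mean is of order $k^2$. To remove the bias we therefore seek weights with $1-c=o(1/k)$. Corollary 1 rules out $c=1$ above dimension two, but the stable weights achieve this weaker property. For Examples 2 and 4, write $w_j=w(j/k)$ and
$$
\mu_k=\frac12\sum_{j\ge0}w^X_j\sum_{j\ge0}w^Y_j,\qquad
\sigma_k^2=\frac12\sum_{j\ge0}(w^X_j)^2\sum_{j\ge0}(w^Y_j)^2 .
$$
Let $\beta_{n,k}(P)=P(T>\mu_k+z_\alpha\sigma_k)$, where $z_\alpha$ is the upper $\alpha$-quantile of the standard normal law.

**Theorem 7** (Unbiased weights). *Let $0<\alpha<1/2$. Suppose that each sample uses the weights of Example 4, or is univariate and uses those of Example 2. Then*

*(a) $\displaystyle\lim_{k\to\infty}\limsup_{n\to\infty}|\beta_{n,k}(P_0)-\alpha|=0$;*

*(b) $\displaystyle\lim_{k\to\infty}\liminf_{n\to\infty}\inf_{P\in\Pi}\beta_{n,k}(P)=\alpha$;*

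*(c) $\displaystyle\lim_{k\to\infty}\liminf_{n\to\infty}\beta_{n,k}(P)=1$ for each fixed $P\in\Pi$ other than $P_0$.*

## 4. Conclusion and discussion

Dependence can reduce a nearest-neighbour correlation by a fixed fraction of its null mean, and the largest such fraction depends only on the dimensions and the weights. The laws that we construct depend on $n$ and oscillate at the scale of a neighbourhood. Theorem 6 gives a reason for the two-sided form chosen by Liu et al. (2024). Their quadratic form, whenever defined, is at least the square of each standardized component, so with these weights it detects the alternatives that defeat the one-sided test. Theorem 7 shows that the one-sided test can instead be repaired by changing the weights.

Our results concern ordinary neighbour ranks. They do not cover the degree-penalized graphs in the default test of Liu et al. (2024), or its farthest-point components. Theorem 7 is an iterated limit, and we do not establish it at a prescribed rate such as $k=n^{1/2}$. When $k$ is fixed and $c<1$, we have a variational formula for $c$ but no closed form.

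## Supplement

### S1. Local approximation

Put $m=n/k$. Constants may depend on parameters that are held fixed, but not on $n$ or $P$. Every definition for $X$ has an analogue for $Y$.

Call a bounded set $\Omega\subset\mathbb R^p$ *regular* if $f$ is bounded away from zero and infinity on $\Omega$ and
$$
\sup_{x\in\Omega}r^{-p}\int_{B(x,r)}|f(x')-f(x)|\,dx'\to0\qquad(r\to0).
$$
By the theorems of Lebesgue and Egorov, regular sets can have $F$-measure arbitrarily close to one. For each fixed $D$,
$$
\sup_{x\in\Omega}F\{B(x,Dm^{-1/p})\}=O(1/m),\qquad
\sup_{x\in\mathbb R^p}F\{\Omega\cap B(x,Dm^{-1/p})\}=O(1/m). \tag{1}
$$
The second bound follows from the first by doubling the radius. Call $(x,x')$ *near* if both points lie in $\Omega$ and $|x-x'|\le Dm^{-1/p}$. Put
$$
a_n(x,x')=E(S^X_{12}\mid X_1=x,X_2=x'),\qquad x_u=x+\{mf(x)\}^{-1/p}u,
$$
and let $b_n$ be the analogue of $a_n$ for $Y$.

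**Lemma 1.** *Assume the conditions of Theorem 1.*

*(a) The integral $m\iint a_n^{1/2}\,dF\,dF$ is bounded. The upper limit of the contribution from pairs that are not near can be made arbitrarily small by choosing $\Omega$ and then $D$.*

*(b) In the coordinates $(x,u)$ given by $x'=x_u$, the measure $m\,a_n\,dF\,dF$ converges in total variation to $F(dx)K(u)\,du$.*

*(c) Under Condition 3, $mE|S^X_{12}-a_n(X_1,X_2)|\to0$.*

*Proof.* Let $U$ and $U'$ be the $F$-measures of the balls of radius $|x-x'|$ centred at $x$ and $x'$. Given the two points, $N_{12}^X$ is binomial with parameters $n-2$ and $U$. Since $\psi(s,t)\le w(s)+w(t)$, Chernoff's inequality gives
$$
a_n^{1/2}\le C\{(1+mU)^{-2}+(1+mU')^{-2}\}.
$$
By symmetry it suffices to treat the first term. For each $x$, $U$ is uniform when $x'\sim F$, so $m\int(1+mU)^{-2}F(dx')\le1$. This proves boundedness and shows that $x\notin\Omega$ contributes at most $CF(\Omega^c)$.

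If $x\in\Omega$ and $|x-x'|>Dm^{-1/p}$, then eventually $mU\ge D^p\inf_\Omega f/2$. Such pairs contribute $O(D^{-p})$. For almost every $x\in\Omega$, Lebesgue's theorem gives $mF\{B(x,Dm^{-1/p})\setminus\Omega\}\to0$. By (1) and bounded convergence, the remaining pairs that are not near contribute $o(1)$. This proves (a).

For $x\in\Omega$, we have $mF(dx')=\{f(x_u)/f(x)\}\,du$, and the ratio tends to one in $L^1$ on bounded sets, uniformly in $x$. Under Condition 2, the two neighbour counts therefore converge jointly to $(M_0,M_u)$. Under Condition 3, both counts divided by $k$ converge in probability to $|u|^p$. In that case the inequalities
$$
w\{\max(s,t)\}\le\psi(s,t)\le w\{\min(s,t)\}
$$
show that $S^X_{12}\to K(u)$ in probability for almost every $u$. In both cases $a_n(x,x_u)\to K(u)$ almost everywhere. Bounded convergence and (a) give (b) and (c). ∎

**Lemma 2.** *Assume the conditions of Theorem 1, and let $P_n\in\Pi$ have uniformly bounded densities relative to $P_0$. Then*
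$$
m^2E(S^X_{12}S^Y_{12})=m^2\iint a_nb_n\,dP_n\,dP_n+o(1). \tag{2}
$$
*The contribution from pairs that fail to be near in at least one sample can be made arbitrarily small. Under Condition 3, $(T-ET)/k^2\to0$ in probability.*

*Proof.* Since the weights lie in $[0,1]$, the Cauchy–Schwarz inequality bounds $E(S^X_{12}S^Y_{12}\mid Z_1,Z_2)$ by $(a_nb_n)^{1/2}$. Lemma 1(a) thus lets us restrict both sides of (2) to pairs that are near in both samples. These have probability $O(m^{-2})$.

Under Condition 2, the two weights of such a pair depend on the other observations only through two sets of probability $O(1/n)$, whose intersection has probability $O(n^{-2})$. Poisson approximation shows that their conditional covariance is $O(1/n)$, which proves (2).

Under Condition 3, Lemma 1(c) allows us to replace $S^X_{12}S^Y_{12}$ by $a_nb_n$ on near pairs, with $L^1$ error $o(m^{-2})$. This proves (2) and reduces the restricted sum to a U-statistic. Its kernel lies in $[0,1]$ and, by (1), has conditional mean $O(m^{-2})$ given either argument. Its variance is therefore $O(n^2m^{-2}+n^3m^{-4})=o(k^4)$. ∎

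### S2. Proof of Theorem 1

Let $e(R)$ be the infimum of the energy $\iint W(z-z')\rho(dz)\rho(dz')$ over probability measures $\rho$ on $[0,R]^d$. It is positive because $W$ is bounded below near zero. Put
$$
I_n=\inf_{P\in\Pi}m^2E_P(S^X_{12}S^Y_{12}).
$$
We prove three inequalities:
$$
\sup_RR^de(R)\le\liminf_n I_n,\qquad
\limsup_nI_n\le\mathcal E(W),\qquad
\mathcal E(W)\le\liminf_{R\to\infty}R^de(R). \tag{3}
$$

*Step 1: a lower bound for every joint law.* Fix $R$ and a small $\varepsilon>0$. Choose finitely many dyadic cubes $Q_a$ of a fine generation, and let $f_a$ be $(1+\varepsilon)^2$ times the average of $f$ on $Q_a$. We can arrange that a regular set $\Omega\subset\bigcup_aQ_a$ has $F(\Omega)\ge1-\varepsilon$ and $(1+\varepsilon)f\le f_a$ on $\Omega\cap Q_a$.

Cut $\Omega\cap Q_a$ into *blocks* by a cubical grid of side $R(mf_a)^{-1/p}$. Do the same for $Y$. The products of an $X$-block and a $Y$-block number at most
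$$
\{(1+\varepsilon)^4+o(1)\}\,m^2R^{-d},
$$
and have total probability at least $1-2\varepsilon$ under every $P\in\Pi$.

Condition on $Z_1$ and $Z_2$. Except with probability $o(1)$, the other observations can be coupled as a subset of a Poisson process with intensity $(n+n^{2/3})P$. Adding points can only decrease either weight. The Harris–FKG inequality states that two bounded decreasing functions of a Poisson process have nonnegative covariance (Last & Penrose, 2017, Theorem 20.4). Hence
$$
E(S^X_{12}S^Y_{12}\mid Z_1,Z_2)\ge\tilde a_n\tilde b_n-o(1),
$$
where $\tilde a_n$ and $\tilde b_n$ are the Poissonized versions of $a_n$ and $b_n$. They depend only on the marginals.

For $x,x'$ in one block, put $u=(mf_a)^{1/p}(x'-x)$. Then $\tilde a_n(x,x')\ge K(u)-o(1)$ uniformly. Under Condition 2, this follows from regularity, $f\le f_a$ and the monotonicity of $K$. Under Condition 3, both neighbour counts divided by $k$ are at most $|u|^p/(1+\varepsilon)+o_P(1)$. This proves the bound for $u$ away from zero, and continuity of $w$ at zero handles small $u$.

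Rescale a product block $\beta$ into $[0,R]^d$ and apply the definition of $e(R)$ to the conditional law on $\beta$. Pairs within $\beta$ contribute at least $P(\beta)^2\{e(R)-o(1)\}$. Let $\mathcal B$ be any collection of product blocks of total probability at least $1-3\varepsilon$. By the Cauchy–Schwarz inequality, uniformly in $P$ and $\mathcal B$,
$$
m^2E\bigl(S^X_{12}S^Y_{12};\ Z_1,Z_2\text{ share a block of }\mathcal B\bigr)
\ge\frac{(1-3\varepsilon)^2}{(1+\varepsilon)^4}R^de(R)-o(1). \tag{4}
$$
Letting $\varepsilon\to0$ gives the first inequality in (3).

*Step 2: joint laws with the prescribed marginals.* Let $h$ be admissible with period $R$, and let $\mathbb T=(\mathbb R/R\mathbb Z)^d$. Choose a continuous map $\sigma:\mathbb R^p\to(\mathbb R/R\mathbb Z)^q$ that sends $F$ to the uniform law. For example, compose the distribution function of the first coordinate with a Hilbert curve. Choose $\sigma'$ similarly for $G$. Let $f_*$ and $g_*$ be the averages of $f$ and $g$ over the dyadic cubes of one generation. Define maps into $\mathbb T$ by
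$$
\theta_n(x)=\bigl(\{mf_*(x)\}^{1/p}x,\ \sigma(x)\bigr),\qquad
\theta_n'(y)=\bigl(\sigma'(y),\ \{mg_*(y)\}^{1/q}y\bigr).
$$
The Riemann–Lebesgue lemma, applied on each dyadic cube, shows that $\theta_n(X)$ converges weakly to the uniform law on $\mathbb T$. For almost every $(x,u)$,
$$
\theta_n(x_u)-\theta_n(x)\to\bigl(\{f_*(x)/f(x)\}^{1/p}u,\ 0\bigr).
$$
Also, $f_*/f\to1$ almost surely under $F$ as the generation increases. Let the generation increase sufficiently slowly with $n$. Then $\theta_n(X)$ is still asymptotically uniform, and Lemma 1(b) gives, for continuous $\phi$,
$$
m\iint a_n\,\phi\{\theta_n(x),\theta_n(x')\}\,dF\,dF
\to R^{-d}\int_{\mathbb T}\int K(u)\,\phi\{z,z+(u,0)\}\,du\,dz. \tag{5}
$$
The same holds for $Y$, with increment $(0,v)$ and kernel $L$.

Round both maps to a common finite grid subgroup $\mathbb G_n$ of $\mathbb T$. If its mesh tends to zero slowly enough, the rounded laws are within $o(1)$ of uniform on $\mathbb G_n$ in total variation. Since $F$ and $G$ have no atoms, we can alter the maps on sets of probability $o(1)$ to make both laws exactly uniform. Neither operation affects (5): the measure $m\,a_n\,dF\,dF$ is symmetric, and its marginal converges in total variation to $(\int K)F$.

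Let $\bar h_n$ be the average of $h$ over $\mathbb G_n$, so that $\bar h_n\to1$. Using the modified maps, set
$$
P_n(dx,dy)=\bar h_n^{-1}\,h\{\theta_n(x)+\theta_n'(y)\}\,F(dx)G(dy). \tag{6}
$$
A translate of a uniform element of $\mathbb G_n$ is uniform, so $P_n\in\Pi$. The densities in (6) are uniformly bounded. By (2), (5) and its analogue for $Y$,
$$
m^2E_{P_n}(S^X_{12}S^Y_{12})\to\mathcal E(W;h). \tag{7}
$$
This gives the second inequality in (3). Taking $h=1$ gives $E_{P_0}T/\lambda\to1$.

*Step 3: periodic competitors.* Fix $\varepsilon>0$ and take $\rho$ on $[0,R]^d$ with energy at most $(1+\varepsilon)e(R)$. For sufficiently small $\eta$,
$$
K\{(1+\varepsilon)u+s\}\le(1+\varepsilon)K(u)\qquad(|s|\le\eta).
$$
This follows from monotonicity when $|u|\ge\eta/\varepsilon$, and from continuity at zero otherwise. The same is true of $L$. Dilate $\rho$ by $1+\varepsilon$ and convolve it with a continuous density of sufficiently small support. We obtain a continuous density $\varphi$, supported in a cube of side $(1+\varepsilon)R+1$, whose energy $e_\varphi$ is at most $(1+\varepsilon)^3e(R)$.

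Repeat $\varphi$ with period $R'=(1+\varepsilon)R+1+D$ and multiply by $R'^d$ to obtain an admissible $h$. It remains to bound the interaction between different copies. Divide space into equal cells so small that $W(z-z')\ge W(0)/2$ whenever $z,z'$ share a cell. The masses $\varphi_i$ of these cells satisfy $\sum_i\varphi_i^2\le Ce_\varphi$. Different copies are separated by a gap $D$. Using $2\varphi_i\varphi_j\le\varphi_i^2+\varphi_j^2$ and the decay of $K$ and $L$, the interaction of one copy with all the others is at most $\tau(D)e_\varphi$, where $\tau(D)\to0$ independently of $R$. Thus
$$
\mathcal E(W)\le\{1+\tau(D)\}(1+\varepsilon)^3R'^de(R).
$$
Take the lower limit as $R\to\infty$, then let $D\to\infty$ and $\varepsilon\to0$. This proves the third inequality in (3). Consequently
$$
\lim_nI_n=\mathcal E(W)=\lim_{R\to\infty}R^de(R)>0, \tag{8}
$$
which proves the theorem. ∎

### S3. Proofs of Theorem 2, Corollary 1 and Theorem 3

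*Proof of Theorem 2.* In terms of the Fourier coefficients of an admissible $h$,
$$
\mathcal E(W;h)=\sum_{\xi\in R^{-1}\mathbb Z^d}\hat W(\xi)|\hat h(\xi)|^2,\qquad \hat h(0)=1. \tag{9}
$$
If $\hat K,\hat L\ge0$, this is at least $\hat W(0)=\int W$, so $c=1$. If $\hat K(\xi)<0$, continuity allows us to take $\xi$ rational. Then $h(u,v)=1+\cos(2\pi\xi\cdot u)$ is admissible and has energy $\int W+\hat K(\xi)\hat L(0)/2<\int W$. The case of $\hat L$ is symmetric. ∎

*Proof of Corollary 1.* If $K$ is continuous and $\hat K\ge0$, then $K/K(0)$ is a characteristic function. A characteristic function equal to $1-o(|u|^2)$ at zero is constant. Since $K$ is integrable,
$$
K(0)-K(u)=o(|u|^2)\quad\Longrightarrow\quad\hat K\text{ takes a negative value}. \tag{10}
$$
Under Condition 2, $K(0)-K(u)\le2k|u|^p$, which proves (a). For (b), put $t=k|u|^p$ when $k$ is fixed. Let $\gamma_p>1$ be the volume of the union of two unit balls whose centres are at unit distance, so that $\gamma_1=3/2$.

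*Example 1, fixed $k$.* Here $1-K(u)=O(|u|^{pk})$, so (10) applies if $pk\ge3$. Three cases remain. For $k=1$, we have $K=2e^{-t}-e^{-\gamma_pt}$. If $p=1$, its cosine transform in $t$ is
$$
\frac{2}{1+\xi^2}-\frac{3/2}{9/4+\xi^2}>0.
$$
If $p=2$, its Fourier transform is a positive multiple of $2e^{-s}-\gamma_2^{-1}e^{-s/\gamma_2}$, where $s$ is proportional to $|\xi|^2$. This is negative for large $s$. For $p=1$ and $k=2$,
$$
K=2(1+t)e^{-t}-(1+3t/2+t^2/4)e^{-3t/2}=1-t^2/8-t^3/12+O(t^4).
$$
Four integrations by parts show that its cosine transform is asymptotic to $-1/(2\xi^4)$.

*Example 2, fixed $k$.* Here $K=k^{-1}\sum_{j<k}(k-j)e^{-t}t^j/j!$. Its second derivative in $t$ is $e^{-t}t^{k-1}/k!\ge0$. For $p=1$, Pólya's convexity criterion gives $\hat K\ge0$. For $p=2$, the transform of $e^{-t}t^j/j!$ is $k^{-1}e^{-s}\mathcal L_j(s)$, where $\mathcal L_j$ is the Laguerre polynomial. This follows by transforming the Gaussian generating function $e^{-(1-z)t}$. Moreover,
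$$
\sum_{j<k}(k-j)\mathcal L_j=\mathcal L^{(2)}_{k-1},
$$
and this generalized Laguerre polynomial has $k-1$ simple positive zeros. Hence $\hat K\ge0$ exactly when $k=1$.

*Example 3.* Here $K=\exp(-\gamma_p|u|^p)$, which has a positive transform for $p=1,2$.

*Growing $k$.* The transform of the indicator of a ball changes sign in every dimension. The kernel $(1-|u|^p)_+$ has a nonnegative transform for $p=1$. For $p=2$, its transform has the form $J_2(s)/s^2$, with $J_2$ a Bessel function, and changes sign. For $p\ge3$, (10) applies. ∎

*Proof of Theorem 3.* Here $W(u,v)=\mathbb I(|u|<1,|v|<1)$ and $\int W=1$. Let $J(R)$ be the largest size of a subset of $[0,R]^d$ on whose nonzero differences $W$ vanishes. The uniform law on such a set gives $e(R)\le1/J(R)$.

Conversely, sample $s$ points from any $\rho$ on the cube, and join two of them when $W$ equals one at their difference. This graph has independence number at most $J(R)$. By Turán's theorem it has at least $s^2/\{2J(R)\}-s/2$ edges. Taking expectations and letting $s\to\infty$ gives $e(R)=1/J(R)$.

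The sets counted by $J(R)$ are exactly the sets of centres of disjoint translates of $\{|u|<1/2,|v|<1/2\}$, which has volume $2^{-d}$. Hence $J(R)/R^d\to2^d\delta_{p,q}$, and (8) gives the formula. If $q=1$, each section at constant $v$ is a sphere packing, so $\delta_{p,1}\le\delta_p$. Stacking sphere packings gives equality. ∎

### S4. Proof of Theorem 4

*Lower bound.* Use the blocks of Step 1. Call $X_i\in\Omega\cap Q_a$ *good* if fewer than $k$ other observations lie within distance $(mf_a)^{-1/p}$ of it. The conditional mean of this count is $k/(1+\varepsilon)+o(k)$ or less. With probability tending to one, every permutation therefore has at least $(1-3\varepsilon)n$ pairs that are good in both samples.

In the graph of common edges on these pairs, an independent set contains at most $J(R)$ members from each product block. The independence number is thus at most
$$
\{(1+\varepsilon)^4+o(1)\}\,\frac n\gamma\,\frac{J(R)}{R^d}.
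$$
By Turán's theorem, a graph with $v$ vertices and independence number at most $b$ has at least as many edges as a union of $b$ cliques of nearly equal size. Since $\binom s2\ge rs-r(r+1)/2$ for integers $s\ge0$, it has at least $rv-r(r+1)b/2$ edges. Letting $\varepsilon\to0$ and using $J(R)/R^d\to1/c$ gives the lower bound.

*Upper bound: a partial pairing.* Fix a small $\varepsilon$. Dilate a nearly optimal periodic packing and round it to a fine grid. This gives $R\ge1/\varepsilon$ and a set $\Lambda\subset(\eta\mathbb Z/R\mathbb Z)^d$ with
$$
|\Lambda|=\{1+O(\varepsilon)\}R^d/c,
$$
whose distinct points are at torus distance at least $1+\varepsilon$ in one of the two factors. Take $\eta$ so small that grid cells have diameter at most $\varepsilon/4$ in each factor. Put $s=\gamma R^d/|\Lambda|=c\gamma+O(\varepsilon)$.

Choose finitely many dyadic cubes $Q_a$, now with exact averages $f_a>0$, such that $\|f-\sum_af_a\mathbb I_{Q_a}\|_1\le\varepsilon^2$. Fill each $Q_a$, up to a negligible remainder, with tiles of side $R(mf_a)^{-1/p}$. Divide each tile into $(R/\eta)^p$ equal cells. The absolute deviations of the cell counts from $k\eta^p$ sum to at most $\{\varepsilon^2+o_P(1)\}n$.

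Measure distances in a tile in units of $(mf_a)^{-1/p}$. Call an observation *usable* if it lies in a tile, is more than two units from its boundary, and has $k$th-neighbour distance below $1+\varepsilon/2$. The set where $f<f_a/(1+\varepsilon/4)$ has $F$-measure $O(\varepsilon)$. By Lebesgue's theorem and binomial concentration, all but $O(\varepsilon)n$ observations are usable with probability tending to one. Do the same for $Y$.

For every pair consisting of an $X$-tile and a $Y$-tile, shift $\Lambda$ by an independent uniform grid element. Each shifted point specifies one cell in each of the two tiles. Give that point $\lfloor s\rfloor$ or $\lfloor s\rfloor+1$ slots, independently and with mean $s$. The number of slots specifying a given $X$-cell is a sum of $O(m)$ independent bounded variables, with mean
$$
\{1+O(\varepsilon)\}\frac m{R^q}\,|\Lambda|\,s\Bigl(\frac\eta R\Bigr)^p=\{1+O(\varepsilon)\}k\eta^p .
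$$
The same holds for $Y$. Since $m\asymp k\to\infty$, deleting $O(\varepsilon)n$ slots leaves no cell with more slots than usable observations. Fill each remaining slot with an $X$ and a $Y$ from the specified cells, using distinct usable observations.

If two filled slots form a common edge, they belong to the same two tiles, and their grid points are within distance less than $1+\varepsilon$ in both factors. They therefore belong to the same shifted point of $\Lambda$. There are $\{1+O(\varepsilon)\}n/s$ shifted points, each with on average $\lfloor s\rfloor s-\lfloor s\rfloor(\lfloor s\rfloor+1)/2$ pairs of slots. This expression is continuous and piecewise linear in $s$. The partial pairing thus has at most
$$
n\Bigl\{r-\frac{r(r+1)}{2c\gamma}+O(\varepsilon)\Bigr\}
$$
common edges, and leaves $O(\varepsilon)n$ observations unpaired.

*Upper bound: completion.* Euclidean $k$-nearest neighbour graphs have maximum degree $O(k)$ in fixed dimension, by the cone argument of Stone (1977). Release each existing pair independently with probability $\varepsilon^{1/2}$, and pool the released observations with the unpaired ones. In either graph, the expected number of edges inside the pool is $O(\varepsilon nk)$. If $d_i$ is the number of neighbours in the pool of a retained observation, then $E\sum_id_i^2=O(\varepsilon nk^2)$.

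By Markov's inequality, some pool of size at least $\varepsilon^{1/2}n/4$ satisfies these bounds, up to constants, in both samples. Pair this pool uniformly at random. By the Cauchy–Schwarz inequality, the expected number of new common edges is
$$
O\Bigl\{\frac{(\varepsilon nk)^2}{\varepsilon n^2}+\frac{\varepsilon nk^2}{\varepsilon^{1/2}n}\Bigr\}=O(\varepsilon^{1/2}n).
$$
Some completion does at least this well. Letting $\varepsilon\to0$ finishes the proof. ∎

### S5. Proofs of Theorems 5–7

For a finite measure $\nu$ on $[0,1]$, let $\mathrm{CP}(\nu)$ be the law of the sum of the points of a Poisson process with intensity $\nu$. Its mean is $\int x\,d\nu$ and its variance is $\int x^2\,d\nu$.

**Lemma 3.** *Assume Conditions 1 and 2, and let $P_n\in\Pi$. Let $\mathcal R_n$ be a symmetric set of pairs that are near in both samples, with*
$$
\sup_zP_n\{z':(z,z')\in\mathcal R_n\}\le H/n^2.
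$$
*Let $T'$ be the part of $T$ contributed by pairs in $\mathcal R_n$, and put*
$$
\nu_n(\cdot)=\binom n2\Pr\{(Z_1,Z_2)\in\mathcal R_n,\ S^X_{12}S^Y_{12}\in\cdot\}.
$$
*Along any subsequence on which $\nu_n\to\nu$ weakly, $T'$ converges in law to $\mathrm{CP}(\nu)$.*

*Proof.* Give each pair in $\mathcal R_n$ the mark $S^X_{ij}S^Y_{ij}$. It suffices to show that the $j$th factorial moment measure of the marks converges to $\nu^{\otimes j}$ for every $j$. A connected configuration of pairs on $v$ observations has expected count $O(n^vn^{-2(v-1)})$. Configurations with overlapping pairs are therefore negligible.

Condition on $j$ disjoint pairs, with first points $z_a=(x_a,y_a)$. Under the factorial moment measure, the joint distribution of these first points is dominated by $H^jP_n^{\otimes j}$, restricted to the regular sets. The mark of pair $a$ depends only on observations in
$$
C_a=\{|x-x_a|\le2Dm^{-1/p}\}\cup\{|y-y_a|\le2Dm^{-1/q}\}.
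$$
By (1), $P_n(C_a)=O(1/n)$, and for any fixed point the set of $z_b$ for which $C_b$ contains it has measure $O(1/n)$. Hence we may neglect configurations in which a point of pair $a$ lies in $C_b$ for some $b\ne a$. By Fubini's theorem, the integral of $P_n(C_a\cap C_b)$ over configurations is $O(n^{-2})$.

On $\bigcup_aC_a$, the remaining observations are within $O(1/n)$ in total variation of a Poisson process with intensity $nP_n$. The restrictions of that process to the sets $C_a$ are within $O\{n\sum_{a<b}P_n(C_a\cap C_b)\}$ of being independent. The factorial moment measure therefore differs from $\nu_n^{\otimes j}$ by $o(1)$. ∎

Let $K_2,L_2$ be the kernels of the squared weight functions, and put $W_2(u,v)=K_2(u)L_2(v)$.

**Lemma 4.** *Assume Conditions 1 and 2, and fix $\eta>0$. Every sequence $P_n\in\Pi$ has a subsequence along which one of the following holds:*

*(i) $T\to\infty$ in probability;*

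*(ii) $T\ge T'$, where $T'$ converges to a law $\mathrm{CP}(\nu)$ with mean at least $k^2\mathcal E(W)/2-\eta$ and variance at least $k^2\mathcal E(W_2)/2-\eta$.*

*For zero–one weights, the limit in (ii) is Poisson.*

*Proof.* Use the product blocks of Step 1, with $R$ large and $\varepsilon$ small. Put $s_n=n^2\sum_\beta P_n(\beta)^2$. After passing to a subsequence, $s_n$ is either bounded or tends to infinity.

Suppose that $s_n$ is bounded. The blocks with $P_n(\beta)>H/n^2$ have total probability at most $s_n/H$, which is below $\varepsilon$ for large $H$. Let $\mathcal R_n$ consist of the pairs that share one of the other blocks. Lemma 3 applies along a further subsequence. Apply (4) and (8) to the weights and to their squares to obtain (ii).

Suppose that $s_n\to\infty$. Let $M$ count the pairs that share a product block and are mutual nearest neighbours in both samples. Then $T\ge\psi_X(0,0)\psi_Y(0,0)M$. For a pair in one block, the four balls that must be empty have total probability $O(1/n)$. Hence $EM\ge s_n/C$.

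Let $M^{(l)}$ be the count after deleting observation $l$. This deletion destroys at most one counted pair. It creates a pair only if $l$ was the nearest neighbour of one of its members in one of the samples. By the degree bound, $|M-M^{(l)}|\le C$. Each pair sharing a block is destroyed by at most two deletions or created by at most one, so $E\sum_l|M-M^{(l)}|\le s_n$. The Efron–Stein inequality gives
$$
\operatorname{Var}M\le\sum_lE(M-M^{(l)})^2\le Cs_n .
$$
Chebyshev's inequality now gives (i). ∎

*Proof of Theorem 5.* Since $k^2\mathcal E(W)/2=c\lambda$, Lemma 4 gives the lower bound on the infimum. Under the laws (6), Lemma 3 applies to all pairs that are near in both samples, and by Lemma 2 the other pairs have arbitrarily small expected contribution. By (7), $T$ converges to a Poisson law with mean $k^2\mathcal E(W;h)/2$. Taking $h=1$ gives the null limit, and minimizing over $h$ gives the upper bound. ∎

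*Proof of Theorem 6.* By Corollary 1, some admissible $h$ has $\mathcal E(W;h)<\int W$. Under (6), Lemma 2 and (7) show that $T/\lambda$ converges in probability to a constant below one.

The sum $\sum_{i<j}S^X_{ij}$ is at least $nk/2$ in Example 1 and equals $n(k+1)/4$ in Example 2. The permutation mean of $T$ is therefore at least $\lambda$. The variance formula in Theorem 1 of Liu et al. (2024) implies the bound
$$
\operatorname{Var}_\pi T\le C(A_2B_2/n^2+A_3B_3/n^3),
$$
where $A_2$ is the sum of squared entries of $S^X$, $A_3$ is the sum of its squared row sums, and $B_2,B_3$ are defined from $S^Y$. Since all degrees are $O(k)$, this is $O(k^2+k^4/n)=o(\lambda^2)$. Both assertions follow, the first by Chebyshev's inequality. ∎

*Proof of Theorem 7.* We first find a kernel $K_*$ such that, as $k\to\infty$,
$$
0\le K_*\le K,\quad \hat K_*\ge0,\quad \int(K-K_*)=o(1/k),\quad
\int K_*^2\ge\frac1k\sum_jw_j^2-o(1). \tag{11}
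$$
For both examples, $\int\Pr(M_0=j)\,du=1/k$. Together with Jensen's inequality, this gives
$$
\int K=\frac1k\sum_jw_j,\qquad K^2\le K_2,\qquad\int K_2\le\frac1k\sum_jw_j^2 . \tag{12}
$$

For Example 2 with $p=1$, take $K_*=K$. Its transform is nonnegative by Section S3. Jensen's inequality gives $K(u)\ge(1-|u|)_+$, so $\int K^2\ge1/3$, while $k^{-1}\sum_jw_j^2\to1/3$. Thus (11) holds.

For Example 4, the Poisson generating function gives
$$
K(u)=E\{e^{-V|u|^p}\mathbb I(V<k)\},
$$
and hence
$$
e^{-|u|}-\Pr(V\ge k)e^{-k|u|^p}\le K(u)\le e^{-|u|}.
$$
Markov's inequality applied to $1-e^{-V/k}$ gives $\Pr(V\ge k)\le2k^{-1/p}$. Put $b=k^{1/p}/6$, and take $k$ large enough that $b\ge1$. Since $s^p\ge s-1$ for $s\ge0$, we have $e^{-k|u|^p}\le3e^{-b|u|}$. Therefore
$$
K(u)\ge K_*(u):=e^{-|u|}-b^{-1}e^{-b|u|}\ge0 .
$$
After rescaling the frequency, $\hat K_*$ is a positive multiple of
$$
(1+|\xi|^2)^{-(p+1)/2}-(b^2+|\xi|^2)^{-(p+1)/2}\ge0 .
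$$
Moreover, $\int(K-K_*)\le p!\,b^{-p-1}=O(k^{-1-1/p})$. Finally, $w_j\le\exp\{-(j/k)^{1/p}\}$, so $k^{-1}\sum_jw_j^2\le\int e^{-2|u|}du+o(1)$, while $\int K_*^2\to\int e^{-2|u|}du$. This proves (11). Construct $L_*$ in the same way.

The energy $\mathcal E$ is monotone in the kernel. The functions $K_*^2$ and $L_*^2$ also have nonnegative transforms, by the convolution theorem. Hence (9), (11) and (12) give
$$
\frac{k^2}2\mathcal E(W)\ge\frac{k^2}2\int K_*\int L_*=\mu_k-o(k),\qquad
\frac{k^2}2\mathcal E(W_2)\ge\frac{k^2}2\int K_*^2\int L_*^2=\{1-o(1)\}\sigma_k^2 . \tag{13}
$$
Here $\mu_k=\lambda\asymp k^2$ and $\sigma_k\asymp k$. By infinite divisibility and the Berry–Esseen theorem, a law $\mathrm{CP}(\nu)$ with variance $v$ is within $Cv^{-1/2}$, in Kolmogorov distance, of the normal law with the same mean and variance.

Under $P_0$, Lemmas 2 and 3 give, for each fixed $k$, a truncation $T'$ with $\limsup_nE(T-T')\le1$. Its subsequential limits are compound Poisson, with mean within one of $\mu_k$ and variance within one of $k^2\int W_2/2$. By (11) and (12), this variance is $\{1+o(1)\}\sigma_k^2$. The normal approximation proves (a).

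For (b), apply Lemma 4 with $\eta=1$ along a sequence that attains the lower limit. In case (i), the power tends to one. In case (ii), by (13), the critical value exceeds the limiting mean by at most $\{z_\alpha+o(1)\}\sigma_k$, and the limiting standard deviation is at least $\{1-o(1)\}\sigma_k$. Since $z_\alpha>0$, the lower limit of the power is at least $\alpha-o(1)$. The reverse inequality follows from (a).

For (c), choose dyadic cubes $Q,Q'$ such that $s=P(Q\times Q')$ differs from $t=F(Q)G(Q')$. Necessarily $0<t<1$. In Step 1, use a finer dyadic generation and apply the Cauchy–Schwarz inequality separately to the product blocks inside and outside $Q\times Q'$. As $\varepsilon\to0$, this multiplies the bound (4) by
$$
\frac{s^2}{t}+\frac{(1-s)^2}{1-t}=1+\frac{(s-t)^2}{t(1-t)}>1 .
$$
In case (ii) of Lemma 4, the limiting mean therefore exceeds $\mu_k$ by a fixed proportion for all large $k$. Its variance is at most its mean, because all jumps are at most one. Chebyshev's inequality proves (c). ∎
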